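# Detecting Aberrant Agents Who Know the Priors in Semi-Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Aberrant Linking Behavior, Directed Networks, Spam Detection, Semi-Random Models, Exact Recovery, Bootstrap Percolation.

**Abstract:** Link-based spam detection assumes that normal agents rarely link to aberrant ones and that some labels, the priors, are known. We ask how many priors are needed if they are fixed before the links are formed and the aberrant agents know them. In our model, a constant fraction $\alpha$ of the $n$ agents is normal. A normal agent links to each normal agent with probability $ad/n$ and to each aberrant agent with probability $bd/n$, where $a>b>0$ are constants and $\ln n\le d=o(\sqrt n)$. The parameters are known, and aberrant agents link as they please. We find the sharp density threshold for classifying every agent correctly with $o(n)$ priors. Above it, the answer depends on the least integer $k\ge0$ with $\alpha a^k>(1-\alpha)b^k$. No prior is needed if $k=0$. One normal prior is necessary and sufficient if $k=1$, and $\Theta(n/d^{k/(k-1)})$ are necessary and sufficient if $k\ge2$. The upper bounds are attained in polynomial time, and the lower bounds hold for all algorithms. Above the same threshold, one normal prior drawn after the links are fixed suffices for every $k$.

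## 1 INTRODUCTION

Spam sites and fake accounts control their own links, but have little control over the links they receive from everyone else. Hochbaum, Spaen and Velednitsky (2019) build a detector on this asymmetry, which they call *aberrant linking behavior*. Their Markov Random Field (MRF) trades the weight $W_{01}$ of links from normal to aberrant agents against agreement with prior labels. The number of priors is a hyperparameter, tuned between 1 and 50 percent of the agents for each class.

This leaves open how the two ingredients are related. How rare must the links to aberrant agents be for a given number of priors to be enough? The question matters most when the priors are public, as lists of government sites or verified accounts are. The aberrant agents can then build their link farm around the agents that the detector trusts.

The closest earlier work is by Charikar et al. (2017), following Steinhardt et al. (2016). They study directed planted partitions in which the links leaving all other vertices are arbitrary, and we adopt their model. Their algorithm returns a short list of sets, one of which approximates the planted set. It covers bounded degrees and vanishing $\alpha$, which we do not. They also observe that a few verified samples can select an answer from a short list. That selection relies on samples the adversary has not seen.

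Other work uses labels in different ways. TrustRank (Gyöngyi et al., 2004) and SybilLimit (Yu et al., 2008) spread trust from known normal agents. Bressan et al. (2026) query labels in a graph that has already been corrupted. Without labels, Abbe and Sandon (2015) give sharp exact recovery thresholds when there is no adversary, and Liu and Moitra (2022) give error rates when a small fraction of the vertices is corrupted. We know of no earlier result that determines the number of public priors needed.

We find that "rarely" has a precise meaning. If normal agents send a majority of their links to normal agents, one public prior is enough, even when normal agents are a minority. If normal agents have neither a majority of those links nor a majority of the agents, the requirement jumps to at least order $n/d^2$.

Our contributions, all for the model of section 2, are the following:

1. We give an attack that builds a decoy community around the priors. With too few priors, no algorithm can tell the decoy from the normal agents.
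2. We determine the sharp density threshold for exact classification when the aberrant links are arbitrary.
3. Above that threshold, we give a polynomial-time detector whose number of priors is optimal up to a constant factor. We also show that the MRF fails with $o(n)$ priors.

Section 2 defines the model. Section 3 gives the lower bounds and section 4 describes the detector. Section 5 combines them, and section 6 concludes. Proofs are in the appendix.

## 2 PRELIMINARIES

**Notation.** The network has vertex set $V$ with $|V|=n$ and 0/1 adjacency matrix $M$. Repeated links are counted once. The normal agents form $C_0$ and the aberrant agents form $C_1$. For $X\subseteq V$, the matrix $M_X$ consists of the rows of $M$ in $X$. We write $e(X,j)$ for the number of links from $X$ to $j$, and $e(X)$ for the number of links inside $X$. Norms are Euclidean for vectors and spectral for matrices. "With high probability" means with probability $1-o(1)$, and $n$ is always taken sufficiently large.

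**Priors.** Two disjoint sets $P_0,P_1\subseteq V$ of size $o(n)$ are fixed in advance and known to everyone. The agents in $P_0$ are normal and those in $P_1$ are aberrant. Let $s=|P_0|$. Every other agent is normal independently with a constant probability $\alpha\in(0,1)$.

**Links.** Fix constants $a>b>0$, let $\ln n\le d=o(\sqrt n)$, and put $p=ad/n$ and $q=bd/n$. Let $\mu_X\in\mathbb R^V$ equal $p$ on $X$ and $q$ elsewhere. Each normal agent links to each $j\in V$ independently with probability $\mu_{C_0}(j)$. Loops are allowed for convenience. An *adversary* then sees the priors, the labels and these links, and chooses all links that leave $C_1$.

**Output.** A *detector* receives $M$, the priors and the parameters, and returns an estimate of $C_0$. It is *exact* if the estimate equals $C_0$.

**Order.** The *order* of the model is

$$k=\min\{\ell\in\mathbb Z_{\ge0}:\ \alpha a^\ell>(1-\alpha)b^\ell\}. \tag{Order}$$

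Thus $k=0$ when normal agents are a strict majority. We have $k\le1$ when the limit of $W_{01}/W_{00}$ is below one, where $W_{00}$ counts the links between normal agents. In general, $k$ links from a small set of normal agents are the fewest that make their target more likely normal than aberrant. For $k\ge2$ let

$$s^*=n/d^{k/(k-1)}.$$

Our assumptions give $s^*\to\infty$ and $s^*=o(n/d)$.

**Density.** Let $h(x,y)=x\ln(x/y)-x+y$ and $\theta=(a-b)/\ln(a/b)$. Then $b<\theta<a$ and $h(\theta,a)=h(\theta,b)$. Call this common value $D$. The density condition is

$$\liminf_{n\to\infty}\ \frac{\alpha Dd}{\ln n}>1. \tag{Density}$$

The numerator is the Chernoff–Hellinger divergence of Abbe and Sandon (2015), computed only from the links that an agent receives from normal agents.

**Existing Tools.** Let $B$ be binomial with mean $y$. The Chernoff bound states that $\Pr(B\ge x)\le e^{-h(x,y)}$ for $x\ge y$, and $\Pr(B\le x)\le e^{-h(x,y)}$ for $0<x\le y$.

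We also use Theorem 5.2 of Lei and Rinaldo (2015). Consider a graph on $N$ vertices whose edges are independent and have probability at most $\Delta/N$, where $\Delta=\Omega(\ln N)$. With high probability, its adjacency matrix is within $O(\sqrt\Delta)$ of its expectation in spectral norm. Apply this, given the labels, to the bipartite graph of the links leaving $C_0$, drawn on two copies of $V$. For some constant $K$, with high probability,

$$\|M_{C_0}-\mathbf 1\mu_{C_0}^\top\|\le K\sqrt d. \tag{Spectral}$$

## 3 LIMITS ON DETECTION

### 3.1 The Decoy Attack

Planting a second copy of a hidden structure is a familiar obstruction in semi-random models (Feige and Kilian, 2001; Charikar et al., 2017). Public priors make it harder. The copy must contain $P_0$, and the links of these agents, which the adversary cannot change, must look normal for the copy too.

The adversary handles this by letting the copy share further normal agents with $C_0$. Start with $I=P_0$. While some normal agent outside $I$ receives at least $k$ links from $I$, add it to $I$. This process is bootstrap percolation, whose critical number of seeds on a random graph has order $s^*$ for $k\ge2$ (Janson et al., 2012).

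For $j\notin I\cup P_1$, let $y_j=e(I,j)$ and

$$\phi_j=\alpha\,p^{y_j}(1-p)^{|I|-y_j},\qquad \psi_j=(1-\alpha)\,q^{y_j}(1-q)^{|I|-y_j}.$$

If $y_j<k$, then $\phi_j\le\psi_j$ by (Order) and $p>q$. Each aberrant $j\notin P_1$ with $y_j<k$ joins a set $Z$ independently with probability $\phi_j/\psi_j$. The *decoy* is $C_0'=I\cup Z$. The agents in $Z$ link independently with probabilities $\mu_{C_0'}$, and the other aberrant agents create no links.

**Claim 1.** *There is a constant $\kappa_->0$, depending only on $\alpha,a,b$, with the following property. Suppose that $k=1$ and $s=0$, or that $k\ge2$ and $s\le\kappa_-s^*$. Under the decoy attack, $(M,C_0,C_0')$ and $(M,C_0',C_0)$ have the same distribution. Every detector misclassifies at least $(\alpha-o(1))n$ agents with probability at least $1/2-o(1)$.*

In particular, no modularity score or other metric of the partition can identify the true set.

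### 3.2 Sparse Networks

A second obstruction comes from individual agents who happen to receive an unusual number of links.

**Claim 2.** *Suppose that $\limsup\alpha Dd/\ln n<1$. There is an adversary against which every detector is exact with probability $o(1)$.*

### 3.3 The MRF

The formulation of Hochbaum et al. (2019) minimizes

$$\sum_{i\in V}G_i(x_i)+\sum_{i,j\in V}M_{ij}(x_j-x_i)^+ \tag{MRF}$$

over $x\in[0,1]^V$, and flags the set $C=\{i:x_i\ge\tau\}$ for a threshold $\tau\in[0,1]$. There, $G_i$ is a quadratic penalty if $i$ has a prior and zero otherwise. We allow any convex, continuously differentiable $G_i$, provided that all agents without priors have the same one.

**Claim 3.** *Suppose that the aberrant agents create no links. With high probability, for all such functions $G_i$, all optimal solutions of* (MRF) *and all thresholds,*

$$|C_0\setminus C|\cdot|C_1\cap C|=o(n^2).$$

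So with $o(n)$ priors, the MRF either flags almost all normal agents or misses almost all aberrant ones. The experiments of Hochbaum et al. use a constant fraction of priors and are outside this regime.

## 4 A DETECTOR FOR PUBLIC PRIORS

Throughout this section we assume (Density). The detector first computes a short list that contains $C_0$ exactly. It then uses the priors to eliminate the other entries.

### 4.1 Plausible Sets

Fix a constant $\beta\in(0,\alpha)$, with $\beta>1/2$ if $k=0$. Fix a small constant $\delta\in(0,a)$, depending on the margin in (Density). A set $X\subseteq V$ is *plausible* if

- (P1) $|X|\ge\beta n$;
- (P2) $\|M_X-\mathbf 1\mu_X^\top\|\le K\sqrt d$;
- (P3) $e(X,j)\ge(\alpha\theta+\delta)d$ for all $j\in X$, and $e(X,j)\le(\alpha\theta-\delta)d$ for all $j\notin X$.

Whether $C_0$ is plausible does not depend on the adversary.

**Claim 4.** *If $\delta$ is small enough, then $C_0$ is plausible with high probability. In any network, two distinct plausible sets have $O(n/d)$ agents in common.*

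### 4.2 Listing Candidates

**Claim 5.** *A deterministic polynomial-time algorithm returns a list of $O(1)$ distinct plausible sets that contains $C_0$ whenever $C_0$ is plausible.*

The algorithm first finds a rough approximation of $C_0$ with a version of the subspace filter of Diakonikolas et al. (2021). It then removes small link farms by reweighting rows, as in robust estimation (Diakonikolas et al., 2016). Finally it peels and regrows the set, in the manner of Alon and Kahale (1997). As usual, we count singular value decomposition and semidefinite programming as polynomial-time operations.

### 4.3 Duels

Let $k\ge1$. Among the agents that receive exactly $k$ links from a small typical set of normal agents, the fraction that is normal is about

$$\pi=\frac{\alpha a^k}{\alpha a^k+(1-\alpha)b^k}>\frac12 .$$

Two candidates that both contain such a majority must overlap in it. The overlap gives a larger set on which they agree, and the test can be repeated.

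Write $\pi=1/2+2\gamma$ and $\xi=\gamma/(4a)$. Put $t_0=1$ if $k=1$, and $t_0=\lceil\kappa_+s^*\rceil$ if $k\ge2$, where $\kappa_+$ is a large constant. Let $t_r=2^rt_0$, and let $L$ be the largest index with $t_L\le\xi n/d$. Let $I_0$ consist of the first $t_0$ agents of $P_0$.

A *duel* between sets $X$ and $Y$ has rounds $r=0,\dots,L$:

1. Let $Q_r$ be the set of agents outside $I_0\cup\dots\cup I_r$ that receive exactly $k$ links from $I_r$.
2. Each of $X,Y$ that contains fewer than $(1/2+\gamma)|Q_r|$ agents of $Q_r$ *loses*. If either loses, stop.
3. Let $I_{r+1}$ consist of the first $t_{r+1}$ agents of $Q_r\cap X\cap Y$. If there are too few, stop.

The adversary influences $Y$, and through it the sets $I_r$, after seeing every normal link. The analysis therefore covers every sequence of sets that the adversary could bring about.

**Claim 6.** *Let $k\ge1$ and $s\ge t_0$, with $\kappa_+$ large enough in terms of $\alpha,a,b$. With high probability, the following holds for every choice of aberrant links and every plausible $Y\ne C_0$. In the duel between $C_0$ and $Y$, the set $Y$ loses and $C_0$ does not.*

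## 5 RESULTS

The detector computes the list of claim 5. If $k=0$, it returns the only entry. Otherwise it holds a duel for every pair of entries and returns the one that never loses.

**Claim 7.** *Assume* (Density)*. Suppose that $k=0$, or that $k=1$ and $s\ge1$, or that $k\ge2$ and $s\ge\kappa_+s^*$. With high probability over the labels and the normal links, this polynomial-time detector is exact for every choice of aberrant links.*

By claim 1, the number of priors is optimal for $k\le1$ and optimal up to a constant factor for $k\ge2$. By claim 2, the constant in (Density) cannot be lowered. Aberrant priors do not reduce the requirement, since claim 1 allows any $o(n)$ of them. Table 1 gives an example.

Table 1: Normal priors needed for exact detection when $\alpha=1/10$ and (Density) holds.

| Ratio $a/b$ | Order $k$ | Public priors needed |
|---|---|---|
| above $9$ | 1 | $1$ |
| $(3,\,9]$ | 2 | $\Theta(n/d^2)$ |
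| $(9^{1/3},\,3]$ | 3 | $\Theta(n/d^{3/2})$ |
| $(9^{1/4},\,9^{1/3}]$ | 4 | $\Theta(n/d^{4/3})$ |

The large requirement for $k\ge2$ is caused by the adversary's knowledge of the priors.

**Corollary 1.** *Assume* (Density)*, and let $k$ and $s$ be arbitrary. Given one agent drawn uniformly from $C_0$ after all links are fixed, a polynomial-time detector is exact with high probability.*

The detector also tolerates false priors, as long as the true ones keep a clear majority.

**Corollary 2.** *Fix $\zeta\in(0,1)$, and let $s=o(n/d)$ be known to the detector. Claim 7 holds for a modified detector if the adversary may add up to $(1-\zeta)s$ aberrant agents to the reported list of normal priors. The constant $\kappa_+$ then also depends on $\zeta$.*

## 6 CONCLUSIONS

We determined, up to a constant factor, how many public priors are needed for exact detection in a semi-random directed network. One normal prior suffices when normal agents direct a strict majority of their links to each other. When the order is at least two, the requirement has the order of a bootstrap percolation threshold. Well below it a perfect decoy exists, and well above it every decoy can be exposed efficiently.

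We have not determined the best constant in front of $s^*$. Our detector also assumes known parameters, uniform linking rates for the normal agents, and (Density). Approximate detection in sparser networks and priors computed from the links are not covered.

## APPENDIX

With high probability $|C_0|=(\alpha+o(1))n$. We assume this whenever we condition on the labels.

**Proof of Claim 1.**

*Symmetry.* Fix a matrix $M$ and sets $X,Y$. Put $I=X\cap Y$, and define $y_j,\phi_j,\psi_j$ from $M$ and this $I$. The outcome with matrix $M$, normal set $X$ and decoy $Y$ is impossible unless:

- $P_0\subseteq I$, and $X\cup Y$ is disjoint from $P_1$;
- $I$ can be built from $P_0$ by repeatedly adding an agent of $I$ that receives at least $k$ links from the current set;
- $y_j<k$ for every $j\in X\triangle Y$;
- no agent outside $X\cup Y$ has an outgoing link.

These conditions are symmetric in $X$ and $Y$. When they hold, $I$ is exactly the set that the adversary computes if $C_0=X$.

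Let $f_X(M_i)$ be the probability of row $M_i$ when its entries are independent with means $\mu_X$. Let $\Lambda$ be $\alpha^{|I|-s}$ times the probability of the entries of $M$ in $I\times(I\cup P_1)$, which have mean $p$ in the columns of $I$ and $q$ in those of $P_1$. It depends only on $M$ and $I$.

For $j\notin I\cup P_1$, consider together the label of $j$, the entries of $M$ in $I\times\{j\}$, and the decision whether $j$ joins $Z$. Their probability is $\phi_j$ if $j\in X\setminus Y$. It is $\psi_j\cdot\phi_j/\psi_j=\phi_j$ if $j\in Y\setminus X$. Otherwise it is $\psi_j-\phi_j\mathbf 1[y_j<k]$. The whole outcome therefore has probability

$$\Lambda\prod_{j\in X\triangle Y}\phi_j\prod_{j\notin X\cup Y\cup P_1}\bigl(\psi_j-\phi_j\mathbf 1[y_j<k]\bigr)\prod_{i\in X\setminus Y}f_X(M_i)\prod_{i\in Y\setminus X}f_Y(M_i).$$

This expression is symmetric in $X$ and $Y$.

*The overlap is small.* If $k=1$ and $s=0$, then $I=\emptyset$. For $k\ge2$ we use the exploration of Janson et al. (2012). Set

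$$\kappa_-=\tfrac13(4a^k)^{-1/(k-1)},\qquad t=\lceil2\kappa_-s^*\rceil.$$

Condition on the labels and reveal $t$ normal rows, one at a time. At each step, choose an unrevealed normal agent that is in $P_0$ or receives at least $k$ links from the revealed agents. If there is none, choose any unrevealed normal agent.

The revealed rows are independent and identically distributed. Hence the number $F$ of agents receiving at least $k$ links from them is a sum of independent indicators, and

$$\mathbb E F\le n(tp)^k=t\,a^k(t/s^*)^{k-1}\le t/4.$$

If $|I|\ge t$, the arbitrary choice is never needed, so $F\ge t-s\ge t/2$. By Chebyshev's inequality, this has probability at most $4/t=o(1)$. Thus $|I|=o(n)$ with high probability.

*Conclusion.* The sets $C_0$ and $C_0'$ have the same distribution, so $|C_0\triangle C_0'|=(2\alpha-o(1))n$ with high probability. Any estimate then differs from one of them in at least $(\alpha-o(1))n$ agents. By the symmetry, its distances to the two sets have the same distribution. □

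**Proof of Claim 2.** Each aberrant agent outside $P_1$ becomes active independently with probability $1/\ln n$. Active agents link independently with probabilities $\mu_{C_0}$, and the other aberrant agents create no links. Give the detector the set $S$ of normal and active agents. With high probability, its size is $m=(\alpha+o(1))n$.

Given $S$, the pairs consisting of the label of $j$ and column $j$ of $M_S$ are independent over $j$. Each $j\in S\setminus P_0$ is aberrant with probability $\Theta(1/\ln n)$. Its column has $m$ independent entries, with mean $p$ or $q$ according to its label. The best detector is therefore exact with probability $(1-\rho)^{m-s}$, where $\rho$ is the least error probability for one column.

Considering only columns with $y=\lfloor\alpha\theta d\rfloor$ ones gives

$$\rho\ge\Omega(1/\ln n)\cdot\min\{\Pr(\mathrm{Bin}(m,p)=y),\ \Pr(\mathrm{Bin}(m,q)=y)\}.$$

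Here $d=O(\ln n)$. By Stirling's formula, both probabilities equal $\exp(-(\alpha D+o(1))d)$. So $\rho\ge n^{-1+\Omega(1)}$ and $(1-\rho)^{m-s}\to0$. □

**Proof of Claim 3.** The case $\tau=0$ is trivial. For $\tau>0$, let $W(C)$ count the links entering $C$ from outside, and put

$$E_\tau(C)=W(C)+\sum_{i\in C}G_i'(\tau).$$

Up to a constant, (MRF) equals $\int_0^1E_\tau(\{i:x_i\ge\tau\})\,d\tau$. The minimizers of the functions $E_\tau$ can be chosen nested (Hochbaum, 2001). Hence the level sets of any optimal $x$ minimize $E_\tau$ for almost all $\tau$. This extends to every $\tau\in(0,1]$, since the level set is constant on some interval $(\tau-\epsilon,\tau]$ and $E_\tau$ is continuous in $\tau$.

Let $C$ be such a level set and let $P=P_0\cup P_1$. The derivative $G_i'(\tau)$ is the same for all $i\notin P$. If it is nonnegative, compare $C$ with $C\cap P$. Otherwise compare it with $C\cup(V\setminus P)$. The sum of derivatives does not increase, and every link entering the new set has an end in $P$.

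So $W(C)$ is at most the number of links with an end in $P$. That number has mean at most $2|P|ad$, and is $o(nd)$ with high probability. On the other hand, counting links from $C_0\setminus C$ to $C_1\cap C$ with (Spectral) gives

$$W(C)\ge q\,|C_0\setminus C|\,|C_1\cap C|-Kn\sqrt d.$$

The two bounds prove the claim. □

**Proof of Claim 4.** For $C_0$, (P1) holds with high probability, and (P2) is (Spectral). Given the labels, $e(C_0,j)$ is binomial with mean $(\alpha a+o(1))d$ or $(\alpha b+o(1))d$. We have $h(\alpha\theta d,\alpha ad)=h(\alpha\theta d,\alpha bd)=\alpha Dd$. By continuity, (Density) and the Chernoff bound, for small $\delta$ each $j$ violates (P3) with probability $n^{-1-\Omega(1)}$. A union bound gives (P3).

Now let $X$ be any plausible set. For $U\subseteq X$, (P2) gives $e(U)\le p|U|^2+K\sqrt d\,|U|$. Hence

$$e(U)<\tfrac12\delta d\,|U|\quad\text{for all nonempty }U\subseteq X\text{ with }|U|\le\frac{\delta n}{4a}. \tag{Sparse}$$

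Let $Y\ne X$ be plausible. After exchanging names if needed, $U=X\setminus Y$ is nonempty. By (P3), every $j\in U$ has $e(U,j)\ge e(X,j)-e(Y,j)\ge2\delta d$. Thus $|U|>\delta n/(4a)$ by (Sparse).

Restrict the two inequalities (P2) to the rows in $X\cap Y$. The triangle inequality gives

$$(p-q)\sqrt{|X\cap Y|\,|U|}\le\sqrt{|X\cap Y|}\;\|\mu_X-\mu_Y\|\le2K\sqrt d.$$

Therefore $|X\cap Y|=O(n/d)$. □

**Proof of Claim 5.** Assume that $C_0$ is plausible and write $\mu=\mu_{C_0}$, so $\|\mu\|\le ad/\sqrt n$. Define the constants

$$\eta=\Bigl(\frac{\delta}{16a}\Bigr)^2,\qquad\varepsilon=\frac{(a-b)\sqrt{\beta\eta}}8,\qquad R=\Bigl\lceil\frac{6a^2}{\beta\varepsilon^2}\Bigr\rceil.$$

*Step 1: a rough list.* Give each row a weight $\omega_i=1$, and let $B=\mathrm{diag}(\sqrt\omega)M$. Repeat the following while the $R$-th largest singular value of $B$ is at least $\varepsilon d$. Let $u_1,\dots,u_R$ and $v_1,\dots,v_R$ be the top left and right singular vectors, and put $\ell_i=\sum_{l=1}^R u_l(i)^2$. Subtract from $\omega$ the largest multiple of $\ell$ that keeps it nonnegative, and update $B$.

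Since $\ell_i=0$ whenever $\omega_i=0$, each round sets a new weight to zero. There are at most $n$ rounds. In each round $\sum_i\ell_i=R$, whereas (P2) gives

$$\sum_{i\in C_0}\ell_i\le\frac{\sum_l\|M_{C_0}v_l\|^2}{(\varepsilon d)^2}\le\frac{2n\|\mu\|^2+2RK^2d}{(\varepsilon d)^2}\le\frac{3a^2}{\varepsilon^2}\le\frac{\beta R}2.$$

At most $n$ weight is removed in total, so at most $\beta n/2$ is removed from $C_0$. By (P1), $C_0$ keeps weight at least $\beta n/2$.

Let $H$ be the span of the top $R$ right singular vectors at the end. For a unit vector $v\perp H$, (P2) gives

$$\sqrt{\beta n/2}\;|\mu^\top v|\le\|Bv\|+K\sqrt d\le2\varepsilon d.$$

So $\mu$ is within $3\varepsilon d/\sqrt{\beta n}$ of $H$. Take a net of mesh $\varepsilon d/\sqrt{\beta n}$ in the ball of radius $ad/\sqrt n$ in $H$. It has $O(1)$ points, and one of them, $\nu$, satisfies $\|\nu-\mu\|\le4\varepsilon d/\sqrt{\beta n}$. The set $T=\{j:\nu_j>(p+q)/2\}$ then satisfies

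$$|T\triangle C_0|\le\frac{4\|\nu-\mu\|^2}{(p-q)^2}\le\eta n.$$

The algorithm runs the remaining steps for every net point and keeps the distinct plausible results. We show that this $T$ produces $C_0$.

*Step 2: removing link farms.* Let $N$ be the $T\times T$ matrix with entries $M_{ij}-p$ and rows $N_i$. Its rows in $T\cap C_0$ form a matrix of norm at most

$$K\sqrt d+(p-q)\sqrt{n\cdot\eta n}\le2a\sqrt\eta\,d.$$

The indicator of $T\cap C_0$ is therefore feasible for the program

$$\max\ \sum_{i\in T}z_i\quad\text{s.t.}\quad z\in[0,1]^T,\quad\Bigl\|\sum_{i\in T}z_iN_i^\top N_i\Bigr\|\le4a^2\eta d^2.$$

Solve it and let $S=\{i\in T:z_i\ge1/2\}$. Optimality gives $|T\setminus S|\le2|T\setminus C_0|$, so $|C_0\setminus S|\le2\eta n$. Feasibility gives $\|N_S\|\le3a\sqrt\eta\,d$. Every nonempty $U\subseteq S\setminus C_0$ has size at most $\eta n$, and hence

$$e(U)\le p|U|^2+3a\sqrt\eta\,d\,|U|<\delta d\,|U|. \tag{NoFarm}$$

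*Step 3: peeling.* Starting from $S$, repeatedly delete an agent that receives fewer than $\alpha\theta d$ links from the current set. Call the result $S'$. By (P3), each agent of $S'\setminus C_0$ receives at least $\delta d$ links from $S'\setminus C_0$. So $S'\subseteq C_0$ by (NoFarm).

Let $U_0=C_0\setminus S$. By (P3), each deleted normal agent receives at least $\delta d$ links from $U_0$ together with the normal agents deleted before it. If $U_0$ is empty, no normal agent is deleted. Otherwise, suppose that at least $|U_0|$ are deleted. Then $U_0$ and the first $|U_0|$ of them form a set $U$ with

$$|U|\le4\eta n\le\frac{\delta n}{4a},\qquad e(U)\ge\tfrac12\delta d\,|U|.$$

This contradicts (Sparse). Hence $|C_0\setminus S'|\le4\eta n$.

*Step 4: growing.* Starting from $S'$, repeatedly add an agent that receives at least $\alpha\theta d$ links from the current set. By (P3), only normal agents are added. Let $U$ be the set of normal agents missing at the end. It has size at most $4\eta n$, and each of its members receives at least $\delta d$ links from $U$. By (Sparse), $U$ is empty. □

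**Proof of Claim 6.** Condition on the labels, and define

$$m_r=n\binom{t_r}{k}\bigl(\alpha p^k+(1-\alpha)q^k\bigr),\qquad g_r=m_r/t_r.$$

The sequence $g_r$ is nondecreasing, so $m_r\ge2^rm_0$. If $k=1$, then $g_0\ge\alpha ad\to\infty$. If $k\ge2$, then $t_0\to\infty$, and $\binom tk\ge(t/k)^k$ gives $g_0\ge\alpha(a/k)^k\kappa_+^{k-1}$. In both cases $m_0\to\infty$, and we may assume that $g_0$ exceeds any given constant.

A *chain* is a sequence $(I_0,\dots,I_r)$ with $r\le L$ that starts at the fixed set $I_0$ and satisfies $I_{l+1}\subseteq Q_l\cap C_0$ and $|I_{l+1}|=t_{l+1}$ for $l<r$. Here $Q_l$ is defined as in the duel. The chain is *typical* if

$$m_r/2\le|Q_r|\le2m_r\quad\text{and}\quad|Q_r\cap C_0|\ge(1/2+\gamma)|Q_r|. \tag{Typical}$$

These notions depend only on the labels and the normal rows. We show that with high probability all chains are typical.

*One sequence.* Fix disjoint sets $I_0,\dots,I_r\subseteq C_0$ of the prescribed sizes. Their union has size $o(n)$. So $|Q_r\cap C_0|$ and $|Q_r\cap C_1|$ are binomial with means

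$$(1+o(1))\,\pi m_r(1-p)^{t_r-k}\quad\text{and}\quad(1+o(1))\,(1-\pi)m_r(1-q)^{t_r-k}.$$

Both final factors lie in $[1-\gamma/4,1]$, because $pt_r\le a\xi=\gamma/4$. By the Chernoff bound, the two counts are within a factor $1\pm\gamma/2$ of $\pi m_r$ and $(1-\pi)m_r$, except with probability $4e^{-\kappa m_r}$. The constant $\kappa>0$ depends only on $\alpha,a,b$. When both counts are in this range, (Typical) holds, since

$$\pi\,\frac{1-\gamma/2}{1+\gamma/2}\ge\pi-\gamma=\frac12+\gamma.$$

*All chains.* Call a sequence *eligible* if it is a chain and all its proper prefixes are typical. For a fixed sequence, eligibility depends on the rows in $I_0\cup\dots\cup I_{r-1}$, while (Typical) depends on the rows in $I_r$. The two events are independent.

In every outcome, the number of eligible sequences ending at index $r$ is at most

$$\prod_{l=1}^r\binom{\lfloor2m_{l-1}\rfloor}{t_l}\le\prod_{l=1}^r(eg_{l-1})^{t_l}\le(eg_r)^{2t_r}.$$

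The expected number of eligible sequences that violate (Typical) is therefore at most

$$\sum_{r=0}^L4\exp\bigl(t_r(2\ln(eg_r)-\kappa g_r)\bigr)\le\sum_{r\ge0}4\exp(-\kappa2^rm_0/2)=o(1), \tag{Chains}$$

provided that $g_0$ is large enough. A shortest chain that is not typical would be such a sequence. Hence all chains are typical with high probability.

*The duel.* Assume that all chains are typical, that $C_0$ is plausible, and that $g_0\ge2/\gamma$. In a duel between $C_0$ and $Y$, the sets $I_r$ form a chain, so $C_0$ never loses. If $Y$ survives round $r$, then

$$|Q_r\cap C_0\cap Y|\ge2\gamma|Q_r|\ge\gamma m_r\ge t_{r+1},$$

so the duel does not stop for lack of agents. Suppose that $Y$ survives round $L$. Since $t_L>\xi n/(2d)$,

$$|C_0\cap Y|\ge\gamma m_L\ge\gamma\alpha\Bigl(\frac{a\xi}{2k}\Bigr)^kn.$$

This contradicts claim 4. □

**Proof of Claim 7.** By claims 4 and 5, with high probability the list contains $C_0$, whatever the aberrant links are. If $k=0$, any two plausible sets share at least $(2\beta-1)n$ agents, so by claim 4 the list has no other entry. If $k\ge1$, claim 6 shows that $C_0$ loses no duel and that every other entry loses to $C_0$. □

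**Proof of Corollary 1.** With high probability, the list of claim 5 contains $C_0$. By claim 4, its $O(1)$ other entries together cover $O(n/d)$ agents of $C_0$. So with probability $1-O(1/d)$, the set $C_0$ is the only entry that contains the drawn agent. □

**Proof of Corollary 2.** For $k=0$ the priors are not used. For $k\ge1$, discard every candidate that contains fewer than $s$ reported normal priors. The set $C_0$ remains. At most $(2-\zeta)s$ such priors are reported, so any two remaining candidates share at least $\lceil\zeta s\rceil$ of them. Start their duel from $t_0=\lceil\zeta s\rceil=o(n/d)$ shared priors.

In a duel involving $C_0$, this starting set lies in $P_0$. There are at most $2^s\le\exp(t_r/\zeta)$ choices for it. Allowing all of them adds $t_r/\zeta$ to the exponent on the left of (Chains). This is absorbed once $g_0$ is large enough in terms of $\zeta$, which holds for $k=1$ and, with $\kappa_+$ large enough, for $k\ge2$. The rest of the proof of claim 6 is unchanged. □
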